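\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\del}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cv}{\circledast}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title[Exact Schwarz type model selection]
{Exact Schwarz type model selection for misspecified ergodic stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

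\begin{document}

\begin{abstract}
Bayesian information criteria for stochastic differential equations observed at high frequency use a quasi-likelihood in place of the exact likelihood.
We determine how the exact marginal likelihood behaves when drift and scale may both be misspecified, in any dimension, for Wiener noise and for tempered stable noise of index $\beta\in(1,2)$.
We prove Schwarz's expansion up to $o_p(1)$ and identify the model selected by the Bayes factor.
In general it is not the model selected by the Gaussian quasi-BIC.
In dimension one, the true drift is preferred under every misspecified scale if and only if the noise is pure-jump, locally symmetric and free of a hidden drift.
For Wiener noise the Bayes factor aims instead at the drift that reproduces the invariant density and the probability current of the data.
For symmetric jump noise we find the sharp sampling threshold beyond which it overfits.
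\end{abstract}

\maketitle

\section{Introduction}

Let the data come from a $d$-dimensional stationary ergodic solution of the stochastic differential equation (SDE)
\begin{equation}\label{true}
dX_t=A(X_t)dt+C(X_{t-})dZ_t,
\end{equation}
where:
\begin{itemize}
\item $A$ and $C$ are smooth and bounded, and the matrix $C$ has a bounded inverse.
\item $Z$ is a centered tempered stable process of index $\beta\in(1,2)$, or a Wiener process ($\beta=2$).
\end{itemize}
We observe $(X_{jh})_{j=0}^n$, where $h=h_n$ satisfies
\begin{equation*}
T_n:=nh\to\infty,\qquad nh^{K_0}\to0\quad\text{for some }K_0>1.
\end{equation*}
For $m_1\le M_1$ and $m_2\le M_2$, the candidate $\mathcal M_{m_1,m_2}$ is
\begin{equation}\label{cand}
dX_t=a_{m_2}(X_t,\al_{m_2})dt+c_{m_1}(X_{t-},\gam_{m_1})dZ_t .
\end{equation}
No candidate has to contain \eqref{true}.
If a candidate has parameter $\theta=(\gam,\al)$, transition density $p^\theta_t$ and prior densities $\pi_1,\pi_2$, its exact log-likelihood and marginal likelihood are
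\begin{equation*}
\ell_n(\theta)=\sum_{j=1}^n\log p_h^\theta(X_{(j-1)h},X_{jh}),\qquad
\mm_n=\iint e^{\ell_n(\gam,\al)}\pi_1(\gam)\pi_2(\al)\,d\gam\,d\al .
\end{equation*}
We want to know which candidate has the largest $\mm_n$.

Schwarz \cite{Sch} derived the Bayesian information criterion (BIC) as an approximation of $\log\mm_n$.
Since $p_h^\theta$ is rarely explicit, its versions for SDE models start from a Gaussian quasi-likelihood \cite{EM18,EU,EM22}.
Eguchi and Uehara \cite{EU}, building on \cite{UY,Ueh}, expanded the marginal quasi-likelihood for misspecified coefficients and both kinds of noise.
Their quasi-BIC (QBIC) first chooses the scale by Stein's loss. It then chooses the drift by the loss
\begin{equation}\label{qloss}
\int|c^{-1}(a-A)|^2d\pi_0,
\end{equation}
where $\pi_0$ is the invariant law.
This leaves open whether QBIC selects the model that the Bayes factor would select if it could be computed.
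The difficulty is that $\ell_n$ has order $n$, the drift enters at a lower order, and under a wrong scale the higher terms of $p_h^\theta$ are no longer centered.

We answer this question. The answer is negative, and the outcome depends on the noise.
\begin{itemize}
\item Schwarz's expansion holds for $\log\mm_n$, and the Bayes factor selects the scale first and the drift second. It uses two explicit contrasts that in general differ from those of QBIC (Theorems \ref{T1} and \ref{T2}).
\item The loss \eqref{qloss} is minimized by $A$ whatever the scale is. For $d=1$ we characterize the noises for which the exact likelihood shares this property. The Wiener process is not among them. In any dimension, the Wiener target is the drift that gives the wrong scale the right invariant density and probability current (Theorem \ref{T3}).
\item For symmetric jump noise, a wrong scale can still make the Bayes factor choose the larger of two correct drift models. The transition occurs when $nh^{2/\beta}$ equals an explicit multiple of $\log(nh^{2-2/\beta})$. The usual condition $nh^2\to0$ does not prevent it (Theorem \ref{T4}).
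\end{itemize}

The closest earlier results concern scalar diffusions.
Choi, Jeong and Park \cite{CJP} compared the likelihoods of misspecified models and showed that the scale takes priority over the drift.
Choi \cite{Choi} studied the limit of the maximum likelihood estimator and the effect of a wrong scale on it.
The contrasts in our scalar Wiener case should be credited to this line of work.
A drift--volatility coupling in the entropy of exact diffusion kernels is also noted in \cite{Vec}.
For correctly specified models, exact likelihood theory is developed in \cite{Gob,Ngu} for diffusions and in \cite{CG,Cle} for locally stable noise.
The stable quasi-likelihood is studied in \cite{Mas}.
Kulyk and Masuda \cite{KM} use local symmetry to estimate the drift by least absolute deviations without knowing the scale, under a sufficient sampling condition that implies $nh^{2/\beta}\to0$.
We know of no earlier result on the exact marginal likelihood of a misspecified SDE driven by a pure-jump process.
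Our main tool is the parametrix method (see \cite{Kol,KK}), which we run in a normed algebra that records the small size of drift derivatives.

Section \ref{S2} contains the notations and assumptions, and Section \ref{S3} the results.
Section \ref{S4} works out two examples.
All proofs are in the Appendix.

\section{Notations and Assumptions}\label{S2}

We drop the model indices when only one candidate is involved, and use the following notations.
\begin{itemize}
\item $X_j=X_{jh}$, $\Delta_jX=X_j-X_{j-1}$, $\br{u}=1+|u|$ and $\pi_0(g)=\int g\,d\pi_0$.
\item $\ep=h^{1/\beta}$ is the size of the noise over one step, and $\del=h/\ep$ is the relative size of the drift.
\item $K$ is a constant that may change between occurrences, and $x\lesssim y$ means $x\le Ky$.
\item For a density $\phi$ and an invertible matrix $c$, we put $\phi_c(u)=|\det c|^{-1}\phi(c^{-1}u)$ and $\Sigma_c=cc^\top$.
\item $\nabla$ is the gradient in $u$, and $\hat g(\xi)=\int e^{i\xi\cdot u}g(u)du$.
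\item Coefficients written without arguments are evaluated at $x$ and $\theta$.
\end{itemize}
The parameter space $\Theta=\Theta_\gam\times\Theta_\al$ is a product of bounded convex domains of dimensions $p_\gam$ and $p_\al$. Dimension zero is allowed.

\begin{Assumption}\label{A1}
One of the following holds.
\begin{enumerate}
\item $Z$ is a standard Wiener process. Then $\beta=2$, $b=0$, and $\phi$ is the standard normal density.
\item $Z$ is a pure-jump L\'evy process with mean zero and L\'evy density $\nu=\nu_0e^{-\tau}$. Here $\nu_0>0$ and $\tau$ are smooth on $\R^d\setminus\{0\}$, $\nu_0$ is homogeneous of degree $-d-\beta$ with $1<\beta<2$, and
\begin{equation*}
\sup_{z\neq0}|z|^{|k|-1}|\p^k\tau(z)|<\infty\quad(|k|\ge0),\qquad \liminf_{|z|\to\infty}\tau(z)/|z|>0 .
\end{equation*}
Then $\phi$ is the density of the centered stable law with L\'evy density $\nu_0$, and $b=\int z(\nu_0-\nu)(z)dz$.
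\end{enumerate}
\end{Assumption}

In (2) we speak of the \emph{locally symmetric case} if $\nu_0$ is even, and of the \emph{skewed case} otherwise.
The vector $b$ is the drift hidden in $Z$ at small times. We write $\bar a=a+cb$ and $\bar A=A+Cb$.

\begin{Assumption}\label{A2}
$X$ is stationary and ergodic with marginal law $\pi_0$.
\end{Assumption}

\begin{Assumption}\label{A3}
$\pi_1$ and $\pi_2$ are continuous and positive on $\bar\Theta_\gam$ and $\bar\Theta_\al$.
\end{Assumption}

\begin{Assumption}\label{A4}
$A,C,C^{-1},a,c,c^{-1}$ are smooth on $\R^d\times\bar\Theta$, and bounded together with each derivative.
\end{Assumption}

We now define the limiting contrasts. Put
\begin{equation*}
\mu(x,\gam)=-\int\phi_C\nabla\log\phi_c\,du,\qquad W(x,\gam)=-\int\phi_C\nabla^2\log\phi_c\,du,\qquad
\HH_1(\gam)=\iint\phi_C\log\phi_c\,du\,d\pi_0 .
\end{equation*}
For a drift function $a$, let $\omega=\Sigma_c^{-1}a$ and
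\begin{equation}\label{H2}
\HH_2(\gam;a)=
\begin{cases}
\displaystyle\int\Big[\omega\cdot\big(A-\tfrac12a\big)+\tfrac12\tr\{(\Sigma_C-\Sigma_c)\p_x\omega\}\Big]d\pi_0&\text{(Wiener case)},\\[2mm]
\displaystyle-\frac12\int(\bar a-\bar A)^\top W(\bar a-\bar A)\,d\pi_0&\text{(locally symmetric case)},\\[2mm]
\displaystyle\int\mu\cdot a\,d\pi_0&\text{(skewed case)}.
\end{cases}
\end{equation}
We write $\HH_2(\gam,\al)=\HH_2(\gam;a(\cdot,\al))$. The corresponding rate is
\begin{equation*}
N_n=n\del\quad\text{in the skewed case},\qquad N_n=n\del^2=nh^{2-2/\beta}\quad\text{otherwise}.
\end{equation*}
In all cases $N_n\ge T_n$ and $N_n/n\to0$. The last assumption is used only in Theorem \ref{T1}.

\begin{Assumption}\label{A5}
$\HH_1$ has a unique maximizer $\gam^\circ$ on $\bar\Theta_\gam$, and $\HH_2(\gam^\circ,\cdot)$ has a unique maximizer $\al^\circ$ on $\bar\Theta_\al$.
The point $\theta^\circ=(\gam^\circ,\al^\circ)$ lies in $\Theta$. The matrices $\mci_\gam=-\p_\gam^2\HH_1(\gam^\circ)$ and $\mci_\al=-\p_\al^2\HH_2(\theta^\circ)$ are positive definite.
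\end{Assumption}

\begin{Rem}
Compared with \cite{EU}, we allow any dimension and any $K_0$, and we need no mixing rate.
On the other hand, we assume stationarity and bounded coefficients.
The law of $Z$ must be specified for $\ell_n$ to be defined.
We do not treat $\beta\le1$, where the drift is not small relative to the noise.
\end{Rem}

\section{Main results}\label{S3}

Assumptions \ref{A1}--\ref{A4} are in force for all candidates. Let $\hat\theta_n$ maximize $\ell_n$ on $\bar\Theta$.

\begin{Thm}\label{T1}
Under Assumption \ref{A5}, $\hat\theta_n\cip\theta^\circ$ and
\begin{align*}
\log\mm_n&=\ell_n(\hat\theta_n)-\frac{p_\gam}2\log n-\frac{p_\al}2\log N_n+\log\{\pi_1(\gam^\circ)\pi_2(\al^\circ)\}\\
&\quad+\frac{p_\gam+p_\al}2\log2\pi-\frac12\log(\det\mci_\gam\det\mci_\al)+o_p(1).
\end{align*}
If moreover $a(\cdot,\al^\circ)=A$ and $c(\cdot,\gam^\circ)=C$, then $\ell_n(\hat\theta_n)=\ell_n(\theta^\circ)+O_p(1)$.
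\end{Thm}

Thus correctly specified candidates satisfying Assumption \ref{A5} are ranked by their penalties, with no further condition on $h$.
The next theorem ranks general candidates.

\begin{Thm}\label{T2}
For any two candidates,
\begin{equation}\label{sel1}
\frac1n\log\frac{\mm_n^{(m_1,m_2)}}{\mm_n^{(m_1',m_2')}}\cip\max\HH_1^{(m_1)}-\max\HH_1^{(m_1')}.
\end{equation}
If $\HH_1^{(m_1)}$ has a unique maximizer $\gam^\circ$, then
\begin{equation}\label{sel2}
\frac1{N_n}\log\frac{\mm_n^{(m_1,m_2)}}{\mm_n^{(m_1,m_2')}}\cip\max\HH_2^{(m_1,m_2)}(\gam^\circ,\cdot)-\max\HH_2^{(m_1,m_2')}(\gam^\circ,\cdot).
\end{equation}
In particular, suppose that a unique pair $(m_1^\circ,\gam^\circ)$ maximizes $\HH_1^{(m_1)}(\gam)$, and that a unique $m_2^\circ$ maximizes $\max\HH_2^{(m_1^\circ,m_2)}(\gam^\circ,\cdot)$.
Then, for any positive prior model weights, the posterior probability of $\mathcal M_{m_1^\circ,m_2^\circ}$ tends to one in probability.
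\end{Thm}

Call a drift candidate \emph{correct} if $a(\cdot,\al)=A$ holds $\pi_0$-a.e.\ for some $\al\in\bar\Theta_\al$.
We say that the Bayes factor \emph{recovers the drift} if, for every scale candidate whose $\HH_1$ has a unique maximizer, the Bayes factor of every correct drift candidate against every incorrect one tends to infinity in probability.

\begin{Thm}\label{T3}
Fix the data-generating model \eqref{true}.
\begin{enumerate}
\item If $Z$ is pure-jump and $\nu_0$ is radial, then $W$ is positive definite. If also $b=0$, the Bayes factor recovers the drift.
\item Suppose that $Z$ is a Wiener process, or that $\nu_0$ is radial and $b\ne0$, or that $d=1$ and $Z$ is skewed.
For every $r$ outside a discrete subset of $(0,\infty)$, there is an incorrect drift $a$ such that the Bayes factor of the model $(a,C/r)$ against $(A,C/r)$ tends to infinity in probability.
\item In the Wiener case $\pi_0$ has a smooth positive density, also denoted by $\pi_0$. Up to a term free of $a$,
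\begin{equation*}
\HH_2(\gam;a)=-\frac12\int|c^{-1}(a-\tilde A)|^2d\pi_0,\qquad
\tilde A=A+\frac{\dv\{(\Sigma_c-\Sigma_C)\pi_0\}}{2\pi_0}.
\end{equation*}
The target $\tilde A$ is characterized by the equality of probability currents
\begin{equation*}
\tilde A\pi_0-\tfrac12\dv(\Sigma_c\pi_0)=A\pi_0-\tfrac12\dv(\Sigma_C\pi_0).
\end{equation*}
In particular, $\pi_0$ solves the stationary Fokker--Planck equation of $(\tilde A,c)$.
\end{enumerate}
For $d=1$, therefore, the Bayes factor recovers the drift if and only if $Z$ is pure-jump, $\nu_0$ is even and $b=0$.
\end{Thm}

In the skewed case \eqref{H2} is linear in $a$ and involves $A$ only through $\pi_0$. The drift is then chosen to compensate for the error in the scale.

Finally we compare two correct drift candidates in the most favorable situation, where $\nu$ is even and $\nu_0$ is radial.
Fix a scale candidate with a unique maximizer $\gam^\circ$, and let $c=c(\cdot,\gam^\circ)$.
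Put $\sigma_c(x,\xi)=\log\hat\phi_{c(x)}(\xi)$. For a vector field $v$, define functions of $(x,u)$ by
\begin{equation*}
\hat e_c=-\frac i2e^{\sigma_c}\,\p_x\sigma_c\cdot\p_\xi\sigma_c,\qquad
k_c[v]=\frac12\Big\{v\cdot\p_x\phi_c-\nabla\cdot\big(\phi_c\,(\p_xv)u\big)\Big\}.
\end{equation*}
Define $e_C$ in the same way, and set
\begin{equation}\label{B}
\mathfrak B[v]=\iint\Big\{\phi_C\Big(\frac{k_c[v]}{\phi_c}-v\cdot\nabla\frac{e_c}{\phi_c}\Big)-e_C\,v\cdot\nabla\log\phi_c\Big\}du\,d\pi_0 .
\end{equation}
Call a drift candidate \emph{regular} if $a(\cdot,\al^\circ)=A$ for some $\al^\circ\in\Theta_\al$, no other point of $\bar\Theta_\al$ gives $A$ in $L^2(\pi_0)$, and the fields $v_i=\p_{\al_i}a(\cdot,\al^\circ)$ are linearly independent in $L^2(\pi_0)$.
For such a candidate put
\begin{equation*}
B=(\mathfrak B[v_i])_i,\qquad \mci_\al=\big(\pi_0(v_i^\top W(\cdot,\gam^\circ)v_k)\big)_{i,k},\qquad\kappa=B^\top\mci_\al^{-1}B .
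\end{equation*}

\begin{Thm}\label{T4}
In this setting, let two regular drift candidates have dimensions $p>p'$, constants $\kappa,\kappa'$ and marginal likelihoods $\mm_n,\mm_n'$. Then
\begin{equation*}
2\log\frac{\mm_n}{\mm_n'}=(\kappa-\kappa')nh^{2/\beta}-(p-p')\log N_n+o_p\big(nh^{2/\beta}+\log N_n\big).
\end{equation*}
Let $\lambda_n=nh^{2/\beta}/\log N_n$. With probability tending to one, the smaller model is selected if $\lambda_n\to0$.
When $\kappa>\kappa'$, the smaller model is selected if $\limsup\lambda_n<(p-p')/(\kappa-\kappa')$, and the larger one if $\liminf\lambda_n>(p-p')/(\kappa-\kappa')$.
\end{Thm}

\begin{Rem}
The limits \eqref{sel1} and \eqref{sel2} can be reproduced without transition densities.
The same proof applies when $\ell_n$ is replaced by $\sum_j\log\phi_c\{(\Delta_jX-h\bar a)/\ep\}$, with coefficients evaluated at $X_{j-1}$, provided that in the Wiener case we add
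$\frac12\sum_j\tr\{(\Delta_jX\Delta_jX^\top-h\Sigma_c)\p_x\omega\}$.
Ties in \eqref{sel1} between misspecified scale candidates are not resolved here.
\end{Rem}

\section{Examples}\label{S4}

In both examples $d=1$ and $A(x)=-\tanh x$.
The Lyapunov function $\sqrt{1+x^2}$ and the Feller property give an invariant law, and an extremal one satisfies Assumption \ref{A2}.

\subsection{Ergodic diffusion model}
Let $C^2=1+\tanh^2x$. Fit a constant scale $c=\gam\in(1,2)$ and the drift $\al A$.
Then $(\gam^\circ)^2=\pi_0(C^2)$. Since $A'=C^2-2$, formula \eqref{H2} gives
\begin{equation*}
\HH_2(\gam^\circ,\al)=\frac{(2\al-\al^2)\pi_0(A^2)+\al\operatorname{Var}_{\pi_0}(C^2)}{2\pi_0(C^2)},\qquad
\al^\circ=1+\frac{\operatorname{Var}_{\pi_0}(C^2)}{2\pi_0(A^2)}>1 .
\end{equation*}
Between the two fixed drifts $A$ and $\al^\circ A$, the loss \eqref{qloss} prefers the true one.
The Bayes factor prefers the false one by a factor exponential in $T_n$.

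\subsection{Ergodic L\'evy driven SDE model}
Let $\nu(z)=g_\pm|z|^{-1-\beta}e^{-\tau_\pm|z|}$ for $\pm z>0$, with positive constants. Then
\begin{equation*}
b=\frac{\Gamma(2-\beta)}{\beta-1}\big(g_+\tau_+^{\beta-1}-g_-\tau_-^{\beta-1}\big).
\end{equation*}
By Theorem \ref{T3}, the drift is recovered exactly when $g_+=g_-$ and $\tau_+=\tau_-$. Assume this from now on.

Take $C=1$ and the fixed scale $c=1/r$. Compare $\{\al A:0<\al<2\}$ with the single drift $A$.
Write $\psi=\phi'/\phi$, and let $\zeta$ have density $\phi$. Here $e_c=e_C=0$, so
\begin{equation*}
\mathfrak B[A]=-\tfrac12\pi_0(A')\,E[1+r\zeta\psi(r\zeta)] .
\end{equation*}
The expectation tends to $1$ as $r\to0$, and it is analytic in $r$ (see the proof of Theorem \ref{T3}).
Hence $\kappa>\kappa'=0$ for all $r$ outside a discrete set.
For such $r$ and $h=n^{-\vartheta}$, the smaller model is selected when $\beta/2\le\vartheta<1$, and the larger one when $0<\vartheta<\beta/2$.
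The condition $nh^2\to0$ only requires $\vartheta>1/2$.

\section{Appendix}

Throughout, $h$ is small and $l=\log(1/h)$. Fix an arbitrary integer $m\ge1$. For a function $F$ of $\theta$ put
\begin{equation*}
\|F\|=\sum_{|k|\le m}\frac{w_k}{k!}\sup_\theta|\p_\theta^kF|,\qquad
w_k=\begin{cases}\del^{-1}&\text{if }\p_\theta^k\text{ contains an $\al$-derivative},\\1&\text{otherwise.}\end{cases}
\end{equation*}
Since $w_{k+k'}\le w_kw_{k'}$, we have $\|FG\|\le\|F\|\|G\|$.
Let $\ep_t=t^{1/\beta}$, and let $f_t(x,u)=\ep_t^dp_t^\theta(x,x+\ep_tu)$ be the density of the rescaled increment.
The same density for \eqref{true}, at $t=h$, is denoted by $f^0$. The lemmas apply to it as to a candidate without parameters.

In the pure-jump case we use the standard bounds
\begin{equation}\label{stable}
\phi(u)\gtrsim\br u^{-d-\beta},\qquad|\p^k\phi(u)|\lesssim\br u^{-d-\beta-|k|}.
\end{equation}
They hold because $\log\hat\phi$ is homogeneous of degree $\beta$, and is smooth with negative real part off the origin.
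A dyadic decomposition of the Fourier integral then gives the upper bounds and $\phi=\nu_0+O(|u|^{-d-2\beta})$ at infinity.
Positivity follows since $\phi$ is the convolution of two rescaled copies of itself.

\begin{Lem}\label{L1}
In the pure-jump case, uniformly in $0<t\le h$, $x$ and $u$,
\begin{equation}\label{main}
\|f_t(x,u)-\phi_c(u-t\bar a/\ep_t)\|\lesssim(\ep_t\br u\wedge1)\br u^{-d-\beta}.
\end{equation}
There is $r_0>0$ such that, for each $\Lambda>0$, the remainder $R=\log f_h-\log\phi_c(u-\del\bar a)$ satisfies
\begin{equation}\label{rem}
\|R\|\lesssim\ep\br u\quad(|\ep u|\le r_0),\qquad\|R\|\lesssim l^K\quad(r_0<|\ep u|\le\Lambda l).
\end{equation}
\end{Lem}

\begin{proof}
Let $j(x,z)=|\det c|^{-1}\nu(c^{-1}z)$, and define $j_0$ likewise from $\nu_0$. The generator is
\begin{equation*}
Lg=\bar a\cdot\p_xg+\int\{g(x+z)-g(x)-z\cdot\p_xg(x)\}j_0\,dz+\int\{g(x+z)-g(x)\}(j-j_0)\,dz .
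\end{equation*}
For some $\lambda>0$, our assumptions give
\begin{gather*}
\|j\|\lesssim|z|^{-d-\beta}e^{-\lambda|z|},\qquad\|j-j_0\|\lesssim|z|^{1-d-\beta},\qquad
\|j_0(x,z)-j_0(y,z)\|\lesssim|x-y||z|^{-d-\beta},\\
|\p_\theta^kj|\lesssim\br z^mj\quad(|k|\le m),\qquad j\gtrsim e^{-K|z|}.
\end{gather*}
Fix $r\in(0,1]$; constants may depend on it. Put $Jg(x)=\int_{|z|>r}g(x+z)j(x,z)dz$ and
\begin{equation*}
S=\ep_t+|y-x|,\qquad\rho_t(x,y)=tS^{-d-\beta},\qquad H_t(x,y)=S^{1-d-\beta}.
\end{equation*}
Operators act on $x$, and $(F\cv G)_t(x,y)=\int_0^t\int F_{t-s}(x,z)G_s(z,y)\,dz\,ds$.

\emph{Step 1: the frozen kernel.}
Let $q_t(x,y)=\ep_t^{-d}\phi_{c(y)}\{(y-x-t\bar a(y))/\ep_t\}$.
It solves $\p_tq=L^yq$, where $L^y$ consists of the first two terms of $L$ with coefficients frozen at $y$.
Any $\al$-derivative produces a factor $t/\ep_t\le\del$. Hence \eqref{stable} gives
$\|\p_x^kq_t\|\lesssim S^{-|k|}\rho_t$ and $\|\p_tq_t\|\lesssim\rho_t/t$.
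Use Taylor's formula for $|z|\le S/2$, and $\int\rho_t\,dx\lesssim1$ for $|z|>S/2$. Since $t\le S^\beta$, we obtain
\begin{align*}
\int\|q_t(x+z,y)-q_t(x,y)-z\cdot\p_xq_t(x,y)\|\,|z|^{-d-\beta}dz&\lesssim S^{-\beta}\rho_t+S^{-d-\beta}\lesssim S^{-d-\beta},\\
\int\|q_t(x+z,y)-q_t(x,y)\|\,|z|^{1-d-\beta}dz&\lesssim S^{1-\beta}\rho_t+S^{1-d-\beta}\lesssim H_t .
\end{align*}
Also $\|(\bar a(x)-\bar a(y))\cdot\p_xq_t\|\lesssim\rho_t/\del\le\ep_t\rho_t/t\le H_t$.
Therefore $\|(L-L^y)q_t\|\lesssim H_t$.

Let $\tilde q=\chi(y-x)q$, where $\chi$ is smooth, equals $1$ on $|z|\le r/2$ and vanishes on $|z|\ge r$. Set
\begin{equation*}
\Phi=(L-J-\p_t)\tilde q=(L-L^y)q+(L-\p_t)(\tilde q-q)-J\tilde q .
\end{equation*}
The last two terms have bounded norm. Indeed, $\tilde q-q$ and its $x$-derivatives have norm $O(t)$, its $t$-derivative has norm $O(1)$, $t/\del\le1$, and $\|j\|$ is bounded on $|z|>r$.
As $L-J$ has range $r$, the kernel $\Phi_t$ vanishes for $|x-y|>2r$. Hence $\|\Phi_t\|\lesssim H_t$.

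\emph{Step 2: the series.}
We have $\int H_t\,dy\lesssim t^{1/\beta-1}$. One of $\ep_{t-s}+|z-x|$ and $\ep_s+|y-z|$ is at least $S/2$.
Splitting the integrals accordingly gives $(H\cv H)_t\lesssim\ep_tH_t$ and $(\rho\cv H)_t\lesssim S\rho_t$. Thus, for $k\ge1$,
\begin{equation}\label{series}
\|(\tilde q\cv\Phi^{\cv k})_t\|\le K(K\ep_t)^{k-1}S\rho_t\,\mathbf 1\{|x-y|\le(2k+1)r\}.
\end{equation}
Let $P_t^{(0)}$ be the semigroup of the solution killed at its first jump larger than $r$. Its generator is $L-J$.
For $g\in C_c$, the function $\tilde q_tg=\int\tilde q_t(\cdot,y)g(y)dy$ tends to $g$ uniformly as $t\to0$.
Dynkin's formula therefore gives $P^{(0)}_tg=\tilde q_tg+\int_0^tP^{(0)}_{t-s}\Phi_sg\,ds$.
By iteration, $P_t^{(0)}$ has the density $p^{(0)}=\sum_{k\ge0}\tilde q\cv\Phi^{\cv k}$.
By \eqref{series}, $\|p_t^{(0)}-q_t\|\lesssim(S\wedge1)\rho_t$.

Decomposing according to the number of jumps larger than $r$, as in \cite{Mey}, we get
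\begin{equation}\label{meyer}
p=\sum_{i\ge0}p^{(i)},\qquad p^{(i)}=p^{(0)}\cv(Jp^{(0)})^{\cv i}\ge0 .
\end{equation}
Since $\|Jp_t^{(0)}\|\lesssim\br{y-x}^{-d-\beta}$, we have $\|p_t^{(i)}\|\le(Kt)^i\br{y-x}^{-d-\beta}$ for $i\ge1$.
These bounds justify termwise differentiation in $\theta$, and the series is the continuous version of $p$.
They also give $\|p_t-q_t\|\lesssim(S\wedge1)\rho_t$.
Moving the freezing point from $y$ to $x$ causes an error of the same order, by \eqref{stable}. This proves \eqref{main}.

Using this estimate with $r=1$, fix $r_0$ so that $\|f_t/\phi_c(u-t\bar a/\ep_t)-1\|\le1/2$ for $|\ep_tu|\le r_0$.
The logarithmic series gives the first bound in \eqref{rem}. We also have
\begin{equation}\label{low}
p_t\gtrsim\rho_t\qquad(|x-y|\le r_0,\ t\le h).
\end{equation}

\emph{Step 3: large increments.}
Let $r<r_0/2$ and $r_0<|x-y|\le\Lambda l$.
The kernel $p_t^{(0)}$ is $\gtrsim\ep_t^{-d}$ within distance $\ep_t$ of the diagonal. Hence
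\begin{equation*}
p_h(x,y)\ge p_h^{(1)}(x,y)\gtrsim he^{-K|x-y|}\ge h^M,
\end{equation*}
with an integer $M$ that does not depend on $r$.
Now take $r$ so small that \eqref{series} gives $\|p_t^{(0)}\|\lesssim h^M\rho_t$ at distances above $r_0$.
Combining this with \eqref{low}, we obtain at all points and for $|k|\le m$
\begin{equation*}
w_k|\p_\theta^kp_t^{(0)}|\lesssim p_t+h^M\rho_t .
\end{equation*}
Splitting at $|z|=2Ml/\lambda$ also gives $|\p_\theta^kj|\lesssim l^mj+h^Me^{-\lambda|z|/2}$ for $|z|>r$.
Leibniz's rule now yields, for $i\le M$,
\begin{equation*}
w_k|\p_\theta^kp_h^{(i)}(x,y)|\lesssim l^K\big\{(p\cv(Jp)^{\cv i})_h(x,y)+h^M\big\}.
\end{equation*}
By \eqref{meyer}, $p\cv(Jp)^{\cv i}=\sum_{i'\ge i}\binom{i'}{i}p^{(i')}\le2^Mp+Kh^M$.
The terms $p^{(i)}$ with $i>M$ have total norm $O(h^M)$.
Consequently $w_k|\p_\theta^kp_h|\lesssim l^Kp_h$ at $(x,y)$. This proves the second bound in \eqref{rem}.
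\end{proof}

\begin{Lem}\label{L2}
In the Wiener case, for each $\Lambda>0$ and uniformly in $x$ and $|u|\le\Lambda\sqrt l$,
\begin{equation*}
\log f_h=\log\phi_c(u-\ep a)+\frac h2\tr\{(uu^\top-\Sigma_c)\p_x\omega\}+R_0+R_1 .
\end{equation*}
Here $R_0$ is free of $\al$, $R_0=O(\ep l^K)$ and $R_1=O(\ep^3l^K)$. The same bounds hold for each $\theta$-derivative.
\end{Lem}

\begin{proof}
The function $f_h$ is the density of $U_1$, where $U_0=0$ and $dU=\ep a(x+\ep U)dt+c(x+\ep U)dZ$.
The derivatives of $U_1$ in $(\ep,\theta)$ are bounded in every Malliavin--Sobolev norm. Its inverse Malliavin covariance is bounded in every $L^q$. Both bounds are uniform in $|\ep|\le1$, $\theta$ and $x$.
By integration by parts \cite{Wat}, the density of such a family is smooth in $(\ep,\theta,u)$ with uniformly bounded derivatives.

The $\ep$-derivatives of $U_1$ at zero lie in finite sums of Wiener chaoses. The conditional expectations of their products given $Z_1$ are therefore polynomials.
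Hence, for every $M$,
\begin{equation*}
f_h=\phi_c(u)\Big(1+\sum_{1\le i<M}\ep^iP_i(u)\Big)+O(\ep^M),
\end{equation*}
where the $P_i$ are polynomials with smooth bounded coefficients. This expansion may be differentiated in $\theta$.
On our range $\phi_c\gtrsim h^K$. Taking $M$ large, we can expand the logarithm to second order with error $O(\ep^3l^K)$.

It remains to identify the dependence on $a$. Let $U$ and $f^*$ now refer to $a=0$. For $F\in C_c^\infty$, Girsanov's theorem gives
\begin{equation*}
\int Ff_h\,du=E\Big[F(U_1)\exp\Big\{\ep\int_0^1\omega(x+\ep U)\cdot dU-\frac{\ep^2}2\int_0^1(\omega\cdot a)(x+\ep U)dt\Big\}\Big].
\end{equation*}
Put $Q(u)=\frac12\tr\{(uu^\top-\Sigma_c)\p_x\omega\}-\frac12\omega\cdot a$.
By It\^o's formula, the exponent is $\ep\omega\cdot U_1+\ep^2Q(U_1)+\ep^2Y+O(\ep^3)$ in every $L^q$, where $Y$ is a linear combination of L\'evy areas of $Z$.
The reversal $Z_t\mapsto Z_1-Z_{1-t}$ fixes $Z_1$ and changes the sign of $Y$, so $E[Y|Z_1]=0$.
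Thus $f_h$ and $f^*e^{\ep\omega\cdot u+\ep^2Q}$ have the same Taylor coefficients up to order two.
The lemma follows with $R_0=\log(f^*/\phi_c)$.
\end{proof}

Put $u_j=\Delta_jX/\ep$ and $L_n(\theta)=\sum_j\log f_h(X_{j-1},u_j)=\ell_n(\theta)+nd\log\ep$.

\begin{Lem}\label{L3}
For every multi-index $k$,
\begin{equation}\label{lln}
\sup_\theta|\p_\theta^k(L_n/n-\HH_1)|\cip0,\qquad\sup_\theta|\p_\theta^k\p_\al(L_n/N_n-\HH_2)|\cip0 .
\end{equation}
\end{Lem}

\begin{proof}
Let $\mathcal U$ be $\{|\ep u|\le\Lambda l\}$ in the pure-jump case and $\{|u|\le\Lambda\sqrt l\}$ in the Wiener case.
Since $A$ and $C$ are bounded, the exponential supermartingale inequality gives $\sup_x\int_{\mathcal U^c}f^0du\lesssim h^{K_0+4}$ for large $\Lambda$.
With probability tending to one, all $u_j$ then lie in $\mathcal U$. So we may replace $\log f_h$ by $F=\mathbf 1_{\mathcal U}\log f_h$.
Put $\bar F(x,\theta)=\int Ff^0du$.

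Lemmas \ref{L1} and \ref{L2} give $\int\|F\|^2f^0du\lesssim1$.
Consider the martingale $\sum_j\{F(X_{j-1},u_j)-\bar F(X_{j-1})\}$.
By orthogonality and Sobolev's embedding on $\Theta$, with $m$ large, each of its $\theta$-derivatives is uniformly $O_p(\sqrt n)$.
Those containing an $\al$-derivative are uniformly
\begin{equation}\label{mart}
O_p(\sqrt n\,\del)=o_p(N_n).
\end{equation}

Next we compute $\bar F$. The remainders below are uniform in $(x,\theta)$ and keep their order under differentiation in $\theta$.
In both cases the lemmas give $\bar F=\int\phi_C\log\phi_c\,du+o(1)$.

In the Wiener case, $\int uf^0du=\ep A+O(\ep^2)$ and $\int uu^\top f^0du=\Sigma_C+O(\ep)$. Lemma \ref{L2} yields
\begin{equation*}
\p_\al\bar F=h\,\p_\al\Big[\omega\cdot\big(A-\tfrac12a\big)+\tfrac12\tr\{(\Sigma_C-\Sigma_c)\p_x\omega\}\Big]+o(h).
\end{equation*}

In the pure-jump case, $\int_{\mathcal U}\|R\|f^0du\lesssim\ep+hl^K\lesssim\ep$ and $\int|f^0-\phi_C(u-\del\bar A)|du\lesssim\ep$.
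Let $v$ be a partial derivative of $a$ in $\al$. Since $\del\ep=h$, the corresponding derivative of $\bar F$ is
\begin{align}
\p_\al\bar F&=-\del\,v\cdot\int(\nabla\log\phi_c)\big(u+\del(\bar A-\bar a)\big)\phi_C(u)du+O(h)\label{score}\\
&=\del\,v\cdot\mu+\del^2v^\top W(\bar A-\bar a)+O(\del^3+h).\nonumber
\end{align}
Here $h=o(\del^2)$ because $\beta<2$, and $\mu=0$ in the locally symmetric case.

Finally, $n^{-1}\sum_jg(X_{j-1})\cip\pi_0(g)$ for every $g\in L^1(\pi_0)$.
For bounded Lipschitz $g$ this follows from the ergodic theorem and a Riemann sum approximation. Stationarity extends it to $L^1(\pi_0)$.
Our limiting integrands are uniformly Lipschitz in $\theta$, so the convergence is uniform.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}.}
By passing to subsequences, we may assume that \eqref{lln} holds almost surely.
The first limit gives $\hat\gam_n\to\gam^\circ$. Integrating the second one gives, uniformly,
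\begin{equation}\label{prof}
\{L_n(\gam,\al)-L_n(\gam,\al^\circ)\}/N_n\to\HH_2(\gam,\al)-\HH_2(\gam,\al^\circ).
\end{equation}
Hence $\hat\al_n\to\al^\circ$, and $\p_\theta L_n(\hat\theta_n)=0$ for large $n$.

Fix a small ball around $\al^\circ$. By \eqref{prof}, for all $\gam$ in a sufficiently small ball around $\gam^\circ$, the $\al$-integral outside the first ball is at most $e^{-N_n/K}$ times the integral inside it.
By the first limit in \eqref{lln}, the remaining values of $\gam$ carry a fraction at most $e^{-n/K}$ of $\mm_n$.
We may thus integrate over the product of the two balls only.

Let $D_n=\operatorname{diag}(\sqrt n\,I_{p_\gam},\sqrt{N_n}\,I_{p_\al})$. By \eqref{lln}, uniformly,
\begin{equation}\label{hess}
-D_n^{-1}\p_\theta^2L_nD_n^{-1}\to\operatorname{diag}(-\p_\gam^2\HH_1,-\p_\al^2\HH_2),
\end{equation}
because the off-diagonal block is $O(\sqrt{N_n/n})$. The limit is uniformly positive definite on our balls.
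Substitute $\theta=\hat\theta_n+D_n^{-1}z$.
The function $e^{\ell_n(\theta)-\ell_n(\hat\theta_n)}$ is at most $e^{-|z|^2/K}$, and it converges to $\exp\{-z^\top\operatorname{diag}(\mci_\gam,\mci_\al)z/2\}$.
Dominated convergence gives the expansion.

If $\theta^\circ$ is the true value, then $E[e^{\ell_n(\theta)-\ell_n(\theta^\circ)}]\le1$ for every $\theta$. With $p=p_\gam+p_\al$, it follows that
\begin{equation*}
Y_n:=\int_{D_n(\Theta-\theta^\circ)}e^{\ell_n(\theta^\circ+D_n^{-1}z)-\ell_n(\theta^\circ)}\br z^{-p-1}dz=O_p(1).
\end{equation*}
Put $\hat z=D_n(\hat\theta_n-\theta^\circ)$ and $G_n=\ell_n(\hat\theta_n)-\ell_n(\theta^\circ)$.
With probability tending to one, \eqref{hess} gives $|\hat z|^2\lesssim G_n$, and integration over $|z-\hat z|\le1$ gives $Y_n\gtrsim e^{G_n}\br{\hat z}^{-p-1}$.
Hence $G_n=O_p(1)$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
The first limit in \eqref{lln} and Assumption \ref{A3} give $n^{-1}\log(\ep^{nd}\mm_n)\cip\max\HH_1$. This proves \eqref{sel1}.

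Fix the scale candidate, and let $L_n^*(\gam)$ be the function $L_n$ for a fixed reference drift.
Put
\begin{equation*}
I_n(\gam)=\int e^{L_n(\gam,\al)-L_n^*(\gam)}\pi_2(\al)d\al,
\end{equation*}
and mark the second drift candidate by a prime.
For any $\eta>0$, restricting to $|\gam-\gam^\circ|\le\eta$ changes each marginal likelihood by a factor $1+o_p(1)$.
The functions $I_n$ and $I_n'$ are integrated against the same weight $e^{L_n^*}\pi_1$. Therefore
\begin{equation}\label{sand}
\inf_{|\gam-\gam^\circ|\le\eta}\log\frac{I_n}{I_n'}-o_p(1)\le\log\frac{\mm_n}{\mm_n'}\le\sup_{|\gam-\gam^\circ|\le\eta}\log\frac{I_n}{I_n'}+o_p(1).
\end{equation}
Take the reference drift $0$. Apply Lemma \ref{L3} to the enlarged family $s\,a(\cdot,\al)$ with $0<s<1$, and integrate in $s$.
This shows that $(L_n-L_n^*)/N_n\cip\HH_2(\gam,\al)-\HH_2(\gam;0)$ uniformly.
Hence $N_n^{-1}\log I_n(\gam)\cip\max\HH_2(\gam,\cdot)-\HH_2(\gam;0)$ uniformly in $\gam$.
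The limit is continuous, so letting $\eta\to0$ in \eqref{sand} proves \eqref{sel2}.
The last assertion follows from \eqref{sel1} and \eqref{sel2}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.}
(1) A radial stable law is a normal variance mixture, so $\phi(u)=F(|u|^2)$ with $F'<0$.
Let $M=c^{-1}C$. A change of variables and an integration by parts give
\begin{equation*}
c^\top Wc=\int\nabla\log\phi\,(\nabla\phi_M)^\top du=\int g(u)\,uu^\top du\;\Sigma_M^{-1},\qquad
g(u)=\frac{4F'(|u|^2)F'(u^\top\Sigma_M^{-1}u)}{F(|u|^2)\,|\det M|}>0 .
\end{equation*}
In an orthonormal eigenbasis of $\Sigma_M$, the function $g$ is even in each coordinate.
In that basis $c^\top Wc$ is therefore diagonal with positive entries.
If $b=0$, it follows that $\max\HH_2(\gam^\circ,\cdot)$ is zero for a correct candidate. By compactness it is negative for an incorrect one. Now apply \eqref{sel2}.

(2) By \eqref{sel2}, it suffices to find $a$ with a larger value of $\HH_2$ than $A$ when $c=C/r$.

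In the Wiener case let $r\ne1$ and $a=A+t\Sigma_cw$ with $w\in C_c^\infty$.
The derivative of $\HH_2$ at $t=0$ is $\frac12(1-r^{-2})\pi_0(\tr\Sigma_C\p_xw)$.
Take $w(x)=x\chi(x/M)$, where the cutoff $\chi$ equals $1$ near $0$.
The last integral tends to $\pi_0(\tr\Sigma_C)>0$ as $M\to\infty$. So a small $t$ of the right sign works.

If $\nu_0$ is radial, $b\ne0$ and $r\ne1$, take $a=A+(C-c)b$. Then $\HH_2$ is zero at $a$ and negative at $A$.

In the skewed case with $d=1$, we have $\mu=-E[\psi(r\zeta)]/c$ in the notation of Section \ref{S4}.
The choice $a=A+\mu$ works whenever this is nonzero.
For $\xi>0$ we have $\log\hat\phi(\xi)=-z_0\xi^\beta$ with $0<|\arg z_0|<\pi/2$. Fourier inversion gives
\begin{equation*}
\phi'(0)=\frac{\Gamma(2/\beta)}{\pi\beta}\operatorname{Im}z_0^{-2/\beta}\ne0 .
\end{equation*}
Hence $E[\psi(r\zeta)]\to\psi(0)\ne0$ as $r\to0$.
Moreover, $E[g(r\zeta)]$ is real analytic in $r>0$ for every bounded measurable $g$.
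Indeed, by \eqref{stable} the $t$-derivative of the density of $t^{1/\beta}\zeta$ has $L^1$-norm at most $K/t$.
By the convolution property, its $k$-th derivative then has $L^1$-norm at most $(Kk/t)^k$.
So the zeros of $E[\psi(r\zeta)]$ form a discrete set.

(3) Smoothness and positivity of $\pi_0$ follow from ellipticity.
By \cite{BKR}, an invariant law of a diffusion with bounded drift and a bounded, Lipschitz, uniformly elliptic diffusion matrix satisfies $\int|\p_x\pi_0|^2/\pi_0\,dx<\infty$.
Thus $\tilde A\in L^2(\pi_0)$, and we may integrate by parts:
\begin{equation*}
\frac12\int\tr\{(\Sigma_C-\Sigma_c)\p_x\omega\}d\pi_0=\int\omega\cdot(\tilde A-A)\,d\pi_0 .
\end{equation*}
Completing the square gives the formula for $\HH_2$.
The equality of currents restates the definition of $\tilde A$, and its right-hand side is divergence free by stationarity.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.}
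Here $b=0$. At $\al=\al^\circ$, the integral in \eqref{score} vanishes for every $\gam$ by symmetry.
So $h^{-1}\p_\al\bar F(x,\gam,\al^\circ)$ is bounded, and Lipschitz in $\gam$, uniformly in $h$ and $x$.
We first find its limit for fixed $(x,\gam)$. In Steps 1 and 2 the norm involves only $\al$, and $v$ is one partial derivative of $a$ at $\al^\circ$.

\emph{Step 1: linearization.}
Put
\begin{equation*}
\mathcal E=\frac{f_h-\phi_c(u-\del a)}\ep,\qquad\dot{\mathcal E}=\frac{\p_\al\mathcal E}\del,\qquad
\mathcal E^0=\frac{f^0-\phi_C(u-\del A)}\ep .
\end{equation*}
By \eqref{main}, all three are bounded by the integrable function $K\br u^{1-d-\beta}$.
On $|\ep u|\le r_0$ we have $R=\ep\mathcal E/\phi_c(u-\del a)+O(\ep^2\br u^2)$ in norm.
Moreover,
\begin{equation*}
\int_{|\ep u|\le r_0}\ep^2\br u^{2-d-\beta}du+\int_{|\ep u|>r_0}\ep\br u^{1-d-\beta}du\lesssim h .
\end{equation*}
So the terms that are quadratic in the errors, and the region $|\ep u|>r_0$, contribute $O(\del hl^K)=o(h)$ to $\p_\al\bar F$.
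The term of order zero vanishes by symmetry. The linear terms give
\begin{equation}\label{lin}
\frac{\p_\al\bar F}h=\int\Big\{\dot{\mathcal E}\,\frac{\phi_C}{\phi_c}+\mathcal E\,\frac{\phi_C}{\phi_c}\,v\cdot\nabla\log\phi_c-\mathcal E^0\,v\cdot\nabla\log\phi_c\Big\}du+o(1).
\end{equation}
Here we removed the shift $\del A$ from the multipliers, which are bounded with bounded gradients.
The first multiplier is even and the other two are odd.
We therefore need only the weak $L^1$-limits of the even part of $\dot{\mathcal E}$ and of the odd parts of $\mathcal E$ and $\mathcal E^0$.
These functions have a common integrable bound, so it suffices to find the pointwise limits of their Fourier transforms.

\emph{Step 2: Fourier transforms.}
Fix $\xi$. Let $U_t=(X_{th}-x)/\ep$, where $X$ now solves the candidate equation from $x$.
The generator of $U$ multiplies $e^{i\xi\cdot u}$ by $\Xi(u)=i\del\,\xi\cdot a(x+\ep u)+\sigma^h(x+\ep u)$, where
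\begin{equation*}
\sigma^h(y)=\int\{\cos(\xi\cdot c(y)z)-1\}\nu_0(z)e^{-\tau(\ep z)}dz .
\end{equation*}
The function $\sigma^h$ is real, and $\sigma^h-\sigma_c=O(\ep)$. Its gradient is bounded and converges uniformly to $\p_x\sigma_c$.
Put $D(u)=\{\Xi(u)-\Xi(0)\}/\ep$, so that $\|D(u)\|\lesssim|u|$. Dynkin's formula gives
\begin{equation*}
\hat f_h=e^{\Xi(0)}+\ep\int_0^1e^{(1-t)\Xi(0)}E[D(U_t)e^{i\xi\cdot U_t}]dt .
\end{equation*}
Let $Y_t=t^{1/\beta}c\zeta$, where $\zeta$ has density $\phi$.
By \eqref{main} at time $th$, replacing $U_t$ by $Y_t+t\del a$ changes the expectation by at most
$K\int(\ep\br u\wedge1)\br u^{1-d-\beta}du=o(1)$ in norm. Hence, up to $o(1)$ in norm,
\begin{equation*}
\hat{\mathcal E}=e^{i\del\xi\cdot a}\Big(\frac{e^{\sigma^h}-e^{\sigma_c}}\ep+Q_h\Big),\qquad
Q_h=\int_0^1e^{(1-t)\sigma^h}E[D(Y_t+t\del a)e^{i\xi\cdot Y_t}]dt .
\end{equation*}
The first term in the bracket is real, bounded and free of $\al$. For the second, note that
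\begin{equation*}
D(Y_t+t\del a)\to Y_t\cdot\p_x\sigma_c,\qquad
\del^{-1}\p_\al\{D(Y_t+t\del a)\}\to i\xi\cdot(\p_xv)Y_t+t\,v\cdot\p_x\sigma_c,
\end{equation*}
and that both left-hand sides are bounded by $K\br{Y_t}$.
Since $E[Y_te^{i\xi\cdot Y_t}]=-it\,e^{t\sigma_c}\p_\xi\sigma_c$, we obtain
\begin{equation*}
Q_h\to\hat e_c,\qquad
\del^{-1}\p_\al Q_h\to\tfrac12e^{\sigma_c}\{\xi\cdot(\p_xv)\p_\xi\sigma_c+v\cdot\p_x\sigma_c\}=\hat k_c[v].
\end{equation*}
The first limit is imaginary and the second is real.
Thus the odd part of $\mathcal E$ converges weakly to $e_c$, and likewise that of $\mathcal E^0$ converges to $e_C$.
The transform of the even part of $\dot{\mathcal E}$ tends to $i(\xi\cdot v)\hat e_c+\hat k_c[v]$, which is the transform of $k_c[v]-v\cdot\nabla e_c$.
Inserting these limits in \eqref{lin} gives the inner integral of \eqref{B}, with $c=c(\cdot,\gam)$.
Write $B(\gam)$ for the resulting vector of $\pi_0$-averages. It is continuous in $\gam$, and $B(\gam^\circ)=B$.

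\emph{Step 3: the Bayes factor.}
By the Lipschitz bound, the convergence just proved is uniform in $\gam$ for each $x$. By boundedness, the supremum over $\gam$ of the error tends to zero in $L^1(\pi_0)$.
Stationarity, the law of large numbers and \eqref{mart} now give, uniformly in $\gam$,
\begin{equation}\label{V}
V_n(\gam):=N_n^{-1/2}\p_\al L_n(\gam,\al^\circ)=\sqrt n\,\ep\{B(\gam)+o_p(1)\}+O_p(1).
\end{equation}
Use \eqref{sand} with the reference drift $A$, and fix $\iota\in(0,1/2)$.
For small $\eta$, with probability tending to one, $-\p_\al^2L_n/N_n$ lies between $(1-\iota)\mci_\al$ and $(1+\iota)\mci_\al$ whenever $|\gam-\gam^\circ|\le\eta$ and $|\al-\al^\circ|\le\eta$.
By \eqref{prof} and Theorem \ref{T3}(1), the region $|\al-\al^\circ|>\eta$ contributes at most $e^{-N_n/K}$ to $I_n(\gam)$.

On the remaining region, the integrand lies between two Gaussian functions of $\al$.
Their centers tend to $\al^\circ$, since $\ep/\del\to0$ implies $V_n/\sqrt{N_n}\cip0$.
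Therefore, uniformly in $|\gam-\gam^\circ|\le\eta$,
\begin{equation*}
2\log I_n(\gam)=(1+O(\iota))V_n(\gam)^\top\mci_\al^{-1}V_n(\gam)-p\log N_n+O_p(1).
\end{equation*}
The same holds for $I_n'$. Insert \eqref{V}, and note that $1+\sqrt n\,\ep=o(n\ep^2+\log N_n)$.
Letting $\eta$ and $\iota$ tend to zero in \eqref{sand} proves the expansion.
The statements on selection follow from its sign.\qed

\end{document}
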